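\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\I}{\mathbb I}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Almost Sure Central Limit Theorem for Rank Statistics:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the almost sure central limit
theorem of Denker and Tabacu for simple linear rank statistics, in a corrected
form. The original argument relies on a covariance bound that is not among its
hypotheses, and an example with Wilcoxon scores shows that the theorem is false
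as printed. We prove it with this bound made explicit and with one of the
printed hypotheses removed. Under the printed hypotheses alone, the same proof
gives a necessary and sufficient condition for convergence in probability, and
it gives almost sure convergence for the weights $1/(n\ln n)$.
\end{abstract}

\section{Logarithmic averages of statistical functionals}\label{sec:1}

An almost sure central limit theorem recovers the normal law from a single
sample path. For standardized statistics $W_n$, computed from the first $n$
observations, it asserts that with probability one
\begin{equation}\label{eq:asclt}
\lim_{r\to\infty}\frac1{\ln r}\sum_{n=1}^r\frac1n\,\I(W_n\le t)=\Phi(t)
\qquad\text{for all }t\in\mathbb R.
\end{equation}
Here $\I$ denotes an indicator and $\Phi$ the standard normal distribution
function. Such a result allows one to estimate asymptotic quantiles without
resampling. This note is concerned with (\ref{eq:asclt}) for rank statistics.

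For sums of i.i.d.\ variables, (\ref{eq:asclt}) is due to Brosamler
\cite{BRO}, Schatte \cite{SCH}, and Lacey and Philipp \cite{LP}. Berkes and
Cs\'aki \cite{BC} treated nonlinear functionals of independent variables and
more general weights. Ibragimov and Lifshits \cite{IL} gave a criterion in
terms of characteristic functions, from which Bercu, Nourdin and Taqqu
\cite{BNT} derived correlation conditions for functionals of Gaussian fields.

Two-sample rank statistics were studied by Thangavelu \cite{THA}. Denker and
Tabacu \cite[Theorem 2.1]{DT} stated (\ref{eq:asclt}) in the model of Brunner
and Denker \cite{BD}, where the observations are independent vectors of varying
dimension with arbitrarily dependent coordinates. They applied the resulting
quantile estimates to longitudinal data in \cite{DT2}. Their proof, the only
one we know of in this generality, first shows that three remainder terms tend
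to zero almost surely. This takes a long blocking argument and an exponential
inequality for weighted empirical processes. The linear term is then handled by
the central limit theorem of \cite{BD} and the main theorem of \cite{BC}.

The proof below uses none of these tools. We bound the remainder in $L^1$ for
each $n$ separately, and we insert this bound into a single second moment
computation for the logarithmic average. The only limit theorem we quote is
L\'evy's continuity theorem.

The statement in \cite{DT} cannot be proved word for word, because it is false.
The linear term is a row sum of a triangular array, and the proof of
\cite[Lemma 5.6]{DT} treats it as a partial sum of one sequence. This step
amounts to a tacit assumption, which implies condition (c) below. We prove
(\ref{eq:asclt}) under (c), hence in every case where that step is valid. We
also show what remains true without (c).

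Several ingredients are borrowed. The expansion of the statistic is that of
Chernoff and Savage \cite{CS}, in the form used in \cite{BD,DT}, and the
estimate of its bilinear term follows \cite{BD}. The passage from a variance
bound to almost sure convergence along a subsequence is classical; see
\cite{LP}. The computation with characteristic functions follows the method of
\cite{IL}. Its closest models are \cite[Corollary 3.7]{BNT} for Gaussian
sequences and \cite[Lemma 2.2]{BB} for weighted sums. Remainders that are small
only in mean square are treated in \cite[Lemma 5.3]{NP}, and the distance we
use is that of the Epps--Pulley test \cite{EP}.

Section \ref{sec:2} describes the model, states the theorem and derives it from
one inequality. Section \ref{sec:3} contains the counterexample. The three
lemmas that establish the inequality are proved in Section \ref{sec:4}.

\section{The limit theorem for simple linear rank statistics}\label{sec:2}

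The model is that of \cite{DT}. Let $\mathbf X_i=(X_{i1},\dots,X_{im_i})$,
$i\ge1$, be independent random vectors, and let $X_{ij}$ have the continuous
distribution function $F_{ij}$. Nothing is assumed about the dependence within
a vector. Put
\[
N(n)=\sum_{i=1}^n m_i,\qquad \mu_n=\max_{i\le n}m_i,
\]
and let $\lambda_{ij}^{(n)}$ be regression constants with
\begin{equation}\label{eq:lambda}
\max_{i\le n,\ j\le m_i}|\lambda_{ij}^{(n)}|=1 .
\end{equation}
Define
\begin{align*}
H^{(i)}&=\sum_{j=1}^{m_i}F_{ij},&
H_n&=\frac1{N(n)}\sum_{i=1}^nH^{(i)},\\
F^{(i,n)}&=\sum_{j=1}^{m_i}\lambda_{ij}^{(n)}F_{ij},&
F_n&=\frac1{N(n)}\sum_{i=1}^nF^{(i,n)} .
\end{align*}
A hat on any of these four functions means that $F_{ij}(x)$ is replaced by
$\I(X_{ij}\le x)$. Thus $R_{ij}(n)=N(n)\widehat H_n(X_{ij})$ is the rank of
$X_{ij}$, and the centered rank statistic with score function $J$ is
\[
T_n(J)=\frac1{N(n)}\sum_{i=1}^n\sum_{j=1}^{m_i}\lambda_{ij}^{(n)}
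J\Big(\frac{R_{ij}(n)}{N(n)+1}\Big)-\int J(H_n)\,dF_n .
\]
We take $J$ twice differentiable on $(0,1)$ with $J''$ bounded, so that $J$ and
$J'$ extend to Lipschitz functions on $[0,1]$. The letter $C$ stands for finite
constants that depend only on $J$ and the model and may change from line to
line.

The linear part of $N(n)T_n(J)$, written $N(n)B_n(J)$ in \cite{DT}, is
$S_n=\sum_{i=1}^n\xi_{ni}$, where
\begin{equation}\label{eq:xi}
\xi_{ni}=\int J(H_n)\,d\big(\widehat F^{(i,n)}-F^{(i,n)}\big)
+\int J'(H_n)\big(\widehat H^{(i)}-H^{(i)}\big)\,dF_n .
\end{equation}
Each $\xi_{ni}$ is a centered function of $\mathbf X_i$, and $F_n$ has total
variation at most one. Hence, for $k\le n$,
\begin{equation}\label{eq:cov}
|\xi_{ni}|\le Cm_i,\qquad
|\Cov(S_k,S_n)|=\Big|\sum_{i=1}^kE\xi_{ki}\xi_{ni}\Big|
\le C\sum_{i=1}^km_i^2 .
\end{equation}
Let $\sigma_n^2=\Var S_n$. We assume $\sigma_n>0$; finitely many indices with
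$\sigma_n=0$ may simply be omitted throughout. Set
\[
W_n=\frac{N(n)}{\sigma_n}T_n(J),\qquad
\eps_n=\frac{\mu_n}{\sigma_n},\qquad
\rho_{kn}=\frac{\Cov(S_k,S_n)}{\sigma_k\sigma_n}.
\]
By \emph{weights} we mean numbers $0\le d_n\le 2/n$ with
$D_r=\sum_{n\le r}d_n\to\infty$. Given weights, put
\[
\widehat G_r(t)=\frac1{D_r}\sum_{n=1}^rd_n\,\I(W_n\le t),\qquad
q_r=\frac1{D_r^2}\sum_{k,n=1}^rd_kd_n|\rho_{kn}| .
\]

\begin{theorem}\label{thm}
Let $J$ have a bounded second derivative, let (\ref{eq:lambda}) hold, and
assume:
\begin{itemize}
\item[(a)] there are $M,\gamma>0$ such that
$\sigma_n/\sigma_k\ge M(n/k)^\gamma$ for $k\le n$;
\item[(b)] with $n_k=\min\{n:N(n)\ge k^2\}$, the series $\sum_k\eps_{n_k}^2$
converges, and there is a constant $K$ such that $\mu_n\le K\mu_{n_k}$ for
$n_k\le n<n_{k+1}$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(i)] Relation (\ref{eq:asclt}) holds almost surely, provided that
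\begin{itemize}
\item[(c)] $|\Cov(S_k,S_n)|\le C\sigma_k^2$ for $k\le n$.
\end{itemize}
\item[(ii)] With or without (c), almost surely
\[
\lim_{r\to\infty}\frac1{\ln\ln r}\sum_{n=2}^r\frac1{n\ln n}\,\I(W_n\le t)
=\Phi(t)\qquad\text{for all }t .
\]
\item[(iii)] For any weights, $\widehat G_r(t)\to\Phi(t)$ in probability for
all $t$ if and only if $q_r\to0$. If $q_r=O((\ln D_r)^{-2})$, then almost
surely $\widehat G_r(t)\to\Phi(t)$ for all $t$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem 2.1 of \cite{DT} asserts (\ref{eq:asclt}) under (a), (b) and the
further condition
\begin{equation}\label{eq:extra}
\eps_{n_k}\ln n_k\to0,
\end{equation}
which is not needed here. It does not list (c). However, the proof of
\cite[Lemma 5.6]{DT} writes $\xi_i$ for $\xi_{ni}$ and uses
$\Var(\sum_{i\le k}\xi_{ni})=\sigma_k^2$ for $k\le n$. By the Cauchy--Schwarz
inequality, this identity implies (c) with $C=1$. The identity can fail, since
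$H_n$, $F_n$ and $\lambda_{ij}^{(n)}$ all vary with $n$. Part (iii) shows that
some decay of the correlations is indispensable.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm}]
We begin with (iii). Measure the distance from $\widehat G_r$ to $\Phi$ by
\begin{equation}\label{eq:delta}
\delta_r=\int\Big|\frac1{D_r}\sum_{n=1}^rd_ne^{\ii tW_n}-e^{-t^2/2}\Big|^2
d\Phi(t).
\end{equation}
On any sample path and along any subsequence, $\delta_r\to0$ is equivalent to
$\widehat G_r\to\Phi$ pointwise (Remark \ref{rem:levy}). By Lemma
\ref{lem:main},
\begin{equation}\label{eq:key}
\tfrac1{40}\,q_r^2-CD_r^{-1/2}\le E\delta_r\le q_r+CD_r^{-1/2}.
\end{equation}
As $0\le\delta_r\le4$, this shows that $\delta_r\to0$ in probability if and
only if $q_r\to0$. The first assertion of (iii) follows on passing to almost
surely convergent subsequences, for which rational $t$ suffice.

Now let $q_r=O((\ln D_r)^{-2})$, and let $r_j$ be the first index with
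$D_{r_j}\ge\exp(j^{2/3})$. Then $E\delta_{r_j}=O(j^{-4/3})$ is summable, so
$\widehat G_{r_j}\to\Phi$ almost surely. Since $D_{r_{j+1}}/D_{r_j}\to1$ and
$D_r\widehat G_r(t)$ is nondecreasing in $r$, the whole sequence converges.

For (i) and (ii) it is now enough to check that
\begin{equation}\label{eq:row}
\sup_n\sum_{k=1}^nd_k|\rho_{kn}|<\infty,
\end{equation}
because this gives $q_r\le C/D_r$. In (i) we have $d_k=1/k$ and
$D_r\sim\ln r$. Conditions (c) and (a) give $|\rho_{kn}|\le C(k/n)^\gamma$, and
(\ref{eq:row}) follows.

In (ii) we have $d_1=0$, $d_k=1/(k\ln k)$ for $k\ge2$, and $D_r\sim\ln\ln r$.
Lemma \ref{lem:sum} implies $\eps_k^2\le Ck$, so (\ref{eq:cov}) and (a) give
\[
|\rho_{kn}|\le Ck\,\eps_k^2\,\sigma_k/\sigma_n\le Ck^{2+\gamma}n^{-\gamma}.
\]
Let $\beta=\gamma/(4+2\gamma)$. The terms of (\ref{eq:row}) with
$k\le n^\beta$ contribute at most $Cn^{-\gamma/2}D_n$, which is bounded. The
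others contribute at most $\sum_{n^\beta<k\le n}d_k\le1/\beta$.
\end{proof}

In the usual statistical settings (c) is automatic, so the assertion of
\cite{DT} holds there as printed.

\begin{corollary}\label{cor}
Under (a) and (b), relation (\ref{eq:asclt}) holds almost surely in each of the
following cases:
\begin{itemize}
\item[(1)] $\sum_{i\le n}m_i^2\le C\sigma_n^2$;
\item[(2)] the regression constants, $H_n$ and $F_n$ do not depend on $n$;
\item[(3)] the regression constants do not depend on $n$, and all the $X_{ij}$
are independent and identically distributed.
\end{itemize}
If the $m_i$ are bounded and $n\le C\sigma_n^2$, then (a), (b) and (1) all
hold.
\end{corollary}

\begin{proof}
In case (1), condition (c) follows from (\ref{eq:cov}). In case (2), $\xi_{ni}$
does not depend on $n$, so $\Cov(S_k,S_n)=\sigma_k^2$. In case (3), let $F$ be
the common distribution function and let $\bar\lambda_n$ be the mean of the
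first $N(n)$ regression constants. Then (\ref{eq:xi}) becomes
\[
\xi_{ni}=\sum_{j=1}^{m_i}(\lambda_{ij}-\bar\lambda_n)
\Big(J(F(X_{ij}))-\int_0^1J(x)\,dx\Big).
\]
Since $\sum_{i\le k}\sum_j(\lambda_{ij}-\bar\lambda_k)=0$, we again get
$\Cov(S_k,S_n)=\sigma_k^2$. In the last assertion, (\ref{eq:cov}) gives
$\sigma_n^2\asymp n$, and $n_k\asymp k^2$. The three conditions follow.
\end{proof}

\begin{remark}
Case (2) contains the dependent $c$-sample design of \cite[Section 3]{DT}.
Theorem \ref{thm} also holds for discontinuous $F_{ij}$ and midranks. One
replaces $H^{(i)}$ and $\widehat H^{(i)}$ by the averages of their left- and
right-continuous versions. The proof is unchanged, because the only property of
the ranks that it uses is
\begin{equation}\label{eq:rank}
\Big|\frac{R_{ij}(n)}{N(n)+1}-\widehat H_n(X_{ij})\Big|\le\frac1{N(n)} .
\end{equation}
\end{remark}

\section{Example: a Wilcoxon statistic with long memory}\label{sec:3}

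We construct a model that satisfies every hypothesis of \cite[Theorem 2.1]{DT}
and in which (\ref{eq:asclt}) fails, even in probability. It has $J(x)=x$,
$m_i=2$, independent $X_{ij}$, and regression constants that do not depend on
$n$. Over long stretches the variance will grow only because new observations
are compared again and again with the same old ones.

Let $\tau_1=1$ and $\tau_{j+1}=\lfloor\tau_j^{3/2}\rfloor+1$. Put
$\ell(u)=\tau_j$ for $\tau_j\le u<\tau_{j+1}$, so that
$u^{2/3}\le\ell(u)\le u$. The constants
\[
\lambda_{u1}=0,\qquad\lambda_{u2}=\frac{u^{1/3}}{\sqrt{\ell(u)}}
\]
lie in $[0,1]$ and $\lambda_{12}=1$, so (\ref{eq:lambda}) holds. Let $X_{i1}$
be uniform on the set
\[
\Big\{x:\ \frac1{2i+1}<|x|<\frac1{2i}\Big\},
\]
and let $\eta_i=\pm1$ be its sign. Let $X_{u2}$ be uniform on an interval
\[
I_u\subset\Big(\frac1{2\ell(u)+2},\frac1{2\ell(u)+1}\Big),
\]
where the $I_u$ are pairwise disjoint.

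We first compute $S_n$. Let $a$ and $b$ range over the $2n$ pairs $(i,j)$ with
$i\le n$. Since $\int\I(X_a\le x)\,dF_b(x)=1-F_b(X_a)$, formula (\ref{eq:xi})
gives
\[
S_n=\frac1{2n}\sum_{a,b}(\lambda_a-\lambda_b)\big(F_b(X_a)-EF_b(X_a)\big).
\]
The terms with $a=(u,2)$ vanish, because $F_b$ is constant on $I_u$ for
$b\ne a$. The terms with $a=(i,1)$ and $b=(u,1)$ vanish because
$\lambda_a=\lambda_b$. For $a=(i,1)$ and $b=(u,2)$ we have
$F_b(X_a)=\I(i\le\ell(u),\ \eta_i=1)$. Therefore
\begin{equation}\label{eq:ex}
S_n=-\frac1{4n}\sum_{u=1}^nu^{1/3}\,V_{\ell(u)},\qquad
V_k=\frac{\eta_1+\dots+\eta_k}{\sqrt k}.
\end{equation}

Next we verify the hypotheses. The $V_k$ have variance one and positive
covariances, so $0<\sigma_n\le n^{1/3}/4$. For large $n$, the function $\ell$
takes at most two values on $(n/2,n]$, so it is constant on at least $n/4$
integers of this interval. Keeping only these terms gives
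$\sigma_n\ge(n/2)^{1/3}/16$. Thus $\sigma_n\asymp n^{1/3}$, and (a) holds with
$\gamma=1/3$. Moreover $\mu_n=2$, $n_k=\lceil k^2/2\rceil$ and
$\eps_{n_k}\asymp k^{-2/3}$. Hence (b) and (\ref{eq:extra}) hold as well.

Finally, consider the blocks $A_j=\{n:\tau_j^{5/4}\le n<\tau_{j+1}\}$. For
$n\in A_j$, the terms of (\ref{eq:ex}) with $u\ge\tau_j$ add up to a negative
multiple of $V_{\tau_j}$. The sum of the remaining terms has $L^2$-norm at most
\[
\tau_j^{4/3}/n\le\tau_j^{-1/3}n^{1/3}\le C\tau_j^{-1/3}\sigma_n .
\]
Consequently $\|S_n/\sigma_n+V_{\tau_j}\|_2\le C\tau_j^{-1/3}$, and
$\rho_{kn}\to1$ uniformly in $k,n\in A_j$ as $j\to\infty$. Also
\[
\sum_{n\in A_j}\frac1n\sim\frac14\ln\tau_j\sim\frac16\ln\tau_{j+1}.
\]
For the weights $d_n=1/n$ it follows that $\limsup_rq_r\ge1/36$. By Theorem
\ref{thm}(iii), there is a $t$ for which the average in (\ref{eq:asclt}) does
not converge to $\Phi(t)$ in probability.

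\begin{remark}
Let $0\le\alpha<1$. For the weights $d_n=1/(n(\ln n)^\alpha)$, $n\ge2$, the
share of $A_j$ in $D_{\tau_{j+1}}$ tends to $1-(5/6)^{1-\alpha}>0$, so
convergence fails again. The exponent $\alpha=1$ in Theorem \ref{thm}(ii) is
therefore the smallest that the hypotheses of \cite{DT} allow.
\end{remark}

\section{Auxiliary moment estimates for rank statistics}\label{sec:4}

It remains to prove (\ref{eq:key}). The notation of Section \ref{sec:2} and
conditions (a) and (b) are in force; (c) is not used. We first record the form
of the continuity theorem that was applied to (\ref{eq:delta}).

\begin{remark}\label{rem:levy}
Let $G_j$ be distribution functions with characteristic functions $\varphi_j$.
Then $G_j\to\Phi$ pointwise if and only if
$\int|\varphi_j(t)-e^{-t^2/2}|^2d\Phi(t)\to0$. One direction is bounded
convergence. For the other, the standard inequality
\[
\int_{|x|\ge2/h}dG_j(x)\le\frac1h\int_{-h}^h(1-\varphi_j(t))\,dt
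\]
shows that $(G_j)$ is tight. The characteristic function of any weak limit
point equals $e^{-t^2/2}$ almost everywhere, and hence everywhere.
\end{remark}

\begin{lemma}\label{lem:rem}
$E|W_n-S_n/\sigma_n|\le C\eps_n$.
\end{lemma}

\begin{proof}
Write $N=N(n)$, $Y_u=\widehat H^{(u)}-H^{(u)}$ and
$\Delta=\widehat H_n-H_n=N^{-1}\sum_{u\le n}Y_u$. Then $|Y_u|\le m_u$, and
$EY_u(x)=0$ for every $x$. Put $Q=\sum_{u\le n}m_u^2\le\mu_nN$. By
(\ref{eq:rank}) and Taylor's formula, at $x=X_{ij}$ we have
\[
\Big|J\Big(\frac{R_{ij}(n)}{N+1}\Big)-J(H_n(x))-J'(H_n(x))\Delta(x)\Big|
\le C\Big(\frac1N+\Delta(x)^2\Big).
\]
Multiplying by $\lambda_{ij}^{(n)}$, summing, and comparing with (\ref{eq:xi})
gives
\begin{equation}\label{eq:taylor}
|NT_n(J)-S_n|\le\frac1N\Big|\sum_{i,u=1}^nh_{iu}\Big|
+C\sum_{i,j}\Delta(X_{ij})^2+C,
\end{equation}
where
\[
h_{iu}=\int J'(H_n)\,Y_u\,d\big(\widehat F^{(i,n)}-F^{(i,n)}\big),
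\qquad|h_{iu}|\le Cm_im_u .
\]

For $i\ne u$, the variable $h_{iu}$ is a function of
$(\mathbf X_i,\mathbf X_u)$ that integrates to zero in either argument. Thus
$Eh_{iu}h_{i'u'}=0$ unless the four indices split into two pairs of equal
indices. There are three such pairings, and each contributes at most $CQ^2$ to
$E(\sum h_{iu})^2$. So the first term on the right of (\ref{eq:taylor}) has
expectation at most $CQ/N$.

If $u\ne u'$, then one of these indices differs from $i$, and integrating out
the corresponding vector gives $EY_u(X_{ij})Y_{u'}(X_{ij})=0$. Hence
$E\Delta(X_{ij})^2\le Q/N^2$, and the second term also has expectation at most
$CQ/N$. Since $Q/N\le\mu_n$ and $1\le\mu_n$, division by $\sigma_n$ completes
the proof.
\end{proof}

\begin{lemma}\label{lem:sum}
$\sum_n\eps_n^2/n<\infty$.
\end{lemma}

\begin{proof}
By (\ref{eq:cov}) we have $\sigma_n^2\le Cn\mu_n^2$, that is,
$1/n\le C\eps_n^2$. So (b) gives $k/n_k\le\sum_{j\le k}1/n_j\le C$. Since every
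$m_i\ge1$, it follows that $n_{k+1}-n_k\le2k+1\le Cn_k$. For
$n_k\le n<n_{k+1}$, conditions (a) and (b) give $\eps_n\le(K/M)\eps_{n_k}$.
Therefore
\[
\sum_{n_k\le n<n_{k+1}}\frac{\eps_n^2}{n}\le C\eps_{n_k}^2,
\]
and the right side is summable by (b).
\end{proof}

\begin{lemma}\label{lem:main}
Inequality (\ref{eq:key}) holds for any weights.
\end{lemma}

\begin{proof}
Let $\zeta_i$ be finitely many independent centered variables with
$|\zeta_i|\le b$. Let $v_i$ be their variances and $v=\sum v_i$. Both
$Ee^{\ii\zeta_i}$ and $e^{-v_i/2}$ lie within $bv_i/2$ of $1-v_i/2$. For the
first this is Taylor's formula. For the second, use $v_i\le b^2$ and
$0\le e^{-x}-1+x\le x^{3/2}$ for $x\ge0$. Comparing the two products factor by
factor, we obtain
\[
\big|Ee^{\ii\sum\zeta_i}-e^{-v/2}\big|\le bv .
\]

Apply this to $sS_k/\sigma_k+s'S_n/\sigma_n$ with $|s|,|s'|\le|t|$, letting
$\zeta_i$ collect the terms that depend on $\mathbf X_i$. Here $v\le4t^2$, and
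by (\ref{eq:cov}) we may take $b=C|t|(\eps_k+\eps_n)$. Together with Lemma
\ref{lem:rem}, this gives
\[
\Big|Ee^{\ii(sW_k+s'W_n)}-e^{-(s^2+2ss'\rho_{kn}+s'^2)/2}\Big|
\le C(|t|+|t|^3)(\eps_k+\eps_n).
\]
Expand the square in (\ref{eq:delta}) and use this estimate for
$(s,s')=(t,-t)$, $(t,0)$ and $(0,-t)$. The result is
\begin{equation}\label{eq:id}
\Big|E\delta_r-\frac1{D_r^2}\sum_{k,n=1}^rd_kd_n\,\kappa(\rho_{kn})\Big|
\le\frac C{D_r}\sum_{n=1}^rd_n\eps_n,
\end{equation}
where
\[
\kappa(\rho)=\int\big(e^{-(1-\rho)t^2}-e^{-t^2}\big)\,d\Phi(t)
=\frac1{\sqrt{3-2\rho}}-\frac1{\sqrt3}.
\]
By the Cauchy--Schwarz inequality, $d_n\le2/n$ and Lemma \ref{lem:sum}, the
right side of (\ref{eq:id}) is at most $CD_r^{-1/2}$.

On $[-1,1]$ we have $0<\kappa'\le1$ and $\kappa''\ge3\cdot5^{-5/2}>1/20$. Since
$\kappa(0)=0$,
\[
\kappa'(0)\rho+\tfrac1{40}\rho^2\le\kappa(\rho)\le|\rho| .
\]
The second inequality gives the upper bound in (\ref{eq:key}). The first gives
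the lower bound, because
\[
\sum_{k,n=1}^rd_kd_n\rho_{kn}
=\Var\Big(\sum_{n=1}^r\frac{d_nS_n}{\sigma_n}\Big)\ge0
\quad\text{and}\quad
\frac1{D_r^2}\sum_{k,n=1}^rd_kd_n\rho_{kn}^2\ge q_r^2 .
\qedhere
\]
\end{proof}

\end{document}
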